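# Newton–Raphson iteration can take exponentially many steps in multiplicative, Poisson and logistic regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The least product relative error (LPRE) estimator for multiplicative models is computed by Newton–Raphson iteration, as are the maximum likelihood estimators in Poisson and logistic regression. We show that the undamped LPRE iteration, started at zero, converges to a cycle on an open set of data sets. Our main result is that a line search does not make the method polynomial. For LPRE, Poisson and binomial logistic regression, and every large $p$, we construct data with $p$ predictors, $O(p)$ observations and $O(p\log p)$ bits per number (for LPRE, the log-responses are stored). Started at zero, the iteration removes at most one percent of the excess loss between step $1$ and step $2^{p/8}$. This holds under exact line search, and under the usual step-halving, Armijo and Wolfe rules that try the unit step first. For binary logistic regression, we prove the same iteration bound under exact line search.

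**KEYWORDS** Multiplicative models; least product relative error; iteratively reweighted least squares; line search; iteration complexity

## 1. Introduction

A positive response, such as a price or a duration, is often related to predictors $X_i\in\mathbb R^p$ by the multiplicative model $y_i=\exp(X_i^\top\beta^*)\varepsilon_i$, $i=1,\dots,n$. The least product relative error (LPRE) estimator of Chen et al. (2016) minimizes

$$L(\beta)=\frac1n\sum_{i=1}^n\{y_i^{-1}\exp(X_i^\top\beta)+y_i\exp(-X_i^\top\beta)\}.\tag{1}$$

Two closely related criteria are the negative log-likelihoods for Poisson counts $y_i$ and for $y_i$ successes in $N_i$ trials:

$$L(\beta)=\sum_{i=1}^n\{\exp(X_i^\top\beta)-y_iX_i^\top\beta\},\tag{2}$$

$$L(\beta)=\sum_{i=1}^n\{N_i\rho(X_i^\top\beta)-y_iX_i^\top\beta\},\qquad \rho(r)=\log(1+e^r).\tag{3}$$

All three are smooth and convex. They are routinely minimized by Newton–Raphson iteration, also called iteratively reweighted least squares (Nelder & Wedderburn, 1972). Ming et al. (2025) count the ease of this computation among the advantages of LPRE. Their variable sorted active set (VSAS) algorithm for $L_0$-regularized estimation calls the undamped iteration at every update, and their error bounds presuppose that the call returns the minimizer. This raises two questions. Does the iteration always converge? If a line search is added, is the number of iterations polynomial in the size of the data?

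Much is known about related questions. Böhning and Lindsay (1988) studied failures of monotonicity, and Marschner (2011) reported non-convergence with non-canonical links. Jarre and Toint (2016) built strictly convex functions on which Newton's method fails even with a line search. Such a failure is impossible for (1)–(3) under an Armijo or exact search, provided that the design has full rank and a minimizer exists. Bach (2010), Karimireddy et al. (2018), Sun and Tran-Dinh (2019) and Doikov (2023) analysed Newton-type methods for losses of this kind. The resulting global bounds depend on condition numbers or on the range of the linear predictor, which can be exponential in the input length.

However, we know of no superpolynomial lower bound for these criteria under the usual safeguards. The slow examples of Cartis et al. (2010) are non-convex and use one interpolation piece per iteration. Those of Arjevani et al. (2019) need a dimension that grows with the number of iterations. Exponential bounds are known for combinatorial methods, including the simplex method (Klee & Minty, 1972) and policy iteration, a non-smooth Newton method (Fearnley, 2010).

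We answer both questions in the negative.

(i) The undamped LPRE iteration, started at zero, can be attracted to a cycle. This persists under small changes of the data.

(ii) For each of (1)–(3), Newton–Raphson iteration from zero can need $2^{p/8}$ steps on data of polynomial length, where (1) is encoded by its log-responses. One data set defeats both exact line search and the usual inexact rules. No offset or penalty is used.

(iii) Under exact line search, the same holds for logistic regression with binary responses.

Section 2 states the algorithm and the idea of the construction. Section 3 gives the results, and Section 4 concludes. All proofs are in the Appendix.

## 2. Methodology

Write $[a]=\{1,\dots,a\}$, and let $\partial_j$ be the $j$th partial derivative. We count the iterations of the following algorithm in exact arithmetic.

**Algorithm 1** Newton–Raphson iteration with a step rule

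1. Set $\beta^{(0)}=0$.
2. For $k=0,1,\dots$, compute $\Delta^{(k)}=-\{\nabla^2L(\beta^{(k)})\}^{-1}\nabla L(\beta^{(k)})$.
3. Choose $\eta_k>0$ by examining $\varphi_k(\eta)=L(\beta^{(k)}+\eta\Delta^{(k)})$, and set $\beta^{(k+1)}=\beta^{(k)}+\eta_k\Delta^{(k)}$.

**Remark 2.1:** With loss (1) and $\eta_k\equiv1$, this is Algorithm 1 of Ming et al. (2025), which stops when a step is small or an iteration cap is reached. VSAS reduces to it when the target sparsity equals $p$.

For a sum $\sum_ie^{r_i}$ of exponentials of affine functions, the Newton step $\Delta$ solves

$$\sum_i e^{r_i}\,(1+\nabla r_i^\top\Delta)\,\nabla r_i=0.\tag{4}$$

A term whose exponent is about to fall by more than one therefore enters with a *negative* weight. Our construction exploits this with three components.

- An **oscillator** is a small block of variables on which the iteration cycles. It contributes almost nothing to the loss, but it supplies falling exponents at every step.
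- A **counter** is a convex quadratic with an exponentially long sequence of exact coordinate minimizations, all at vertices of the unit cube.
- **Walls** are steep exponentials on the facets of the cube. Negative weights supplied by the oscillator hold all coordinates but one against their walls.

The free coordinate crosses the cube in one Newton step. This move is almost an exact line minimization, so the line search has no reason to alter it.

**Remark 2.2:** Recursive counters with geometrically decreasing weights go back to Klee and Minty (1972) and, for quadratic energies, to Haken and Luby (1988). Cyclically symmetric counterexamples were used for the heavy-ball method by Goujaud et al. (2023). The new ingredient is the use of (4) to make Newton's method follow such a counter.

## 3. Theoretical properties

We consider two kinds of step rule.

(C1) The rule takes $\eta_k=1$ whenever $\varphi_k(1)\le\varphi_k(0)+0.49\,\varphi_k'(0)$ and $|\varphi_k'(1)|\le0.01\,|\varphi_k'(0)|$.

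(C2) The rule takes the exact minimizer of $\varphi_k$.

**Remark 3.1:** Condition (C1) covers the undamped iteration and step-halving. It also covers Armijo and weak or strong Wolfe searches that try the unit step first, with sufficient decrease parameter at most $0.49$ and curvature parameter at least $0.01$.

**Lemma 3.1:** *On $\mathbb R^J$, with indices modulo $J$, let*

$$\Omega(z)=\sum_{j=0}^{J-1}\Big\{e^{z_j}+e^{-3J-z_j}+e^{-3J/4+z_{j+1}/2}\cosh\frac{z_j-J+1}{J^3}\Big\},$$

*and let $\mathcal N$ be its undamped Newton map. For every large $J$, there are $J$-periodic sequences of points $z^\tau$ and norms $\|\cdot\|_\tau$ such that $z^\tau_j=z^0_{j+\tau}$, $z^0_j=-j+O(J^{-2})$ for $0\le j<J$, and*

$$\|\mathcal N(z)-z^{\tau+1}\|_{\tau+1}\le\Big(1-\frac1{2J}\Big)\|z-z^\tau\|_\tau\qquad\text{whenever }\|z-z^\tau\|_\tau\le\tfrac18.$$

**Theorem 3.2:** *For every large $p$ and $n=4p$, there is a non-empty open set of data sets on which (1) has a unique minimizer, but Algorithm 1 with $\eta_k\equiv1$ converges to a cycle of period $p$.*

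**Theorem 3.3:** *There is an absolute constant $C$ such that, for each of (1)–(3) and every large $p$, some data set has the following properties.*

*(a) It has $n\le Cp$ observations. Each covariate, each count in (2) and (3), and each $\log y_i$ in (1) has at most $Cp\log p$ binary digits.*

*(b) The loss is strictly convex and has a finite minimizer $\hat\beta$.*

*(c) If every step of Algorithm 1 obeys (C1) or (C2), then for all $1\le k\le2^{p/8}$,*

$$L(\beta^{(k)})-L(\hat\beta)\ge0.99\,\{L(\beta^{(1)})-L(\hat\beta)\},\qquad\|\beta^{(k+1)}-\beta^{(k)}\|_\infty\ge\tfrac12.\tag{5}$$

*Moreover, $L(\beta^{(1)})-L(\hat\beta)\ge2^p$.*

**Theorem 3.4:** *For every large $p$, there is a data set for (3) with all $N_i=1$ that satisfies (a) and (b), and for which (5) holds for $1\le k\le2^{p/8}$ under (C2). In this case $L(\beta^{(1)})-L(\hat\beta)\ge2^{-Cp\log p}$.*

**Remark 3.2:** The difficulty belongs to the algorithm. In our examples, $\{L\le L(0)\}$ has radius $2^{O(p\log p)}$. The set on which the excess loss is at most half of that at $\beta^{(1)}$ contains a ball of radius $2^{-O(p\log p)}$, so the ellipsoid method reaches it in polynomially many iterations. Orthogonalizing the design does not help Newton's method, because its loss values are invariant under linear reparametrization.

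**Remark 3.3:** For (1), $|\log y_i|$ is exponentially large. With such responses it is easy to slow down any rule with $\eta_k\le1$, so the content of Theorem 3.3 for LPRE lies in the exact and Wolfe searches. For (2) and (3), the responses themselves have polynomial length.

## 4. Conclusion

Newton–Raphson iteration from zero, with the usual line searches, is not a polynomial-time method for LPRE, Poisson or binomial logistic regression. Without a line search, the LPRE iteration need not converge at all.

These are worst-case statements. The constants are large and the covariates span many orders of magnitude, so we report no simulations and make no claim about typical data. We have not treated trust-region methods, other starting rules, or binary responses under (C1).

## References

Arjevani, Y., Shamir, O., & Shiff, R. (2019). Oracle complexity of second-order methods for smooth convex optimization. *Mathematical Programming*, *178*, 327–360.

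Bach, F. (2010). Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, *4*, 384–414.

Böhning, D., & Lindsay, B. G. (1988). Monotonicity of quadratic-approximation algorithms. *Annals of the Institute of Statistical Mathematics*, *40*, 641–663.

Cartis, C., Gould, N. I. M., & Toint, P. L. (2010). On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM Journal on Optimization*, *20*, 2833–2852.

Chen, K., Lin, Y., Wang, Z., & Ying, Z. (2016). Least product relative error estimation. *Journal of Multivariate Analysis*, *144*, 91–98.

Doikov, N. (2023). Minimizing quasi-self-concordant functions by gradient regularization of Newton method. arXiv:2308.14742.

Fearnley, J. (2010). Exponential lower bounds for policy iteration. In *Proceedings of ICALP* (pp. 551–562).

Goujaud, B., Taylor, A., & Dieuleveut, A. (2023). Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.

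Haken, A., & Luby, M. (1988). Steepest descent can take exponential time for symmetric connection networks. *Complex Systems*, *2*, 191–196.

Jarre, F., & Toint, P. L. (2016). Simple examples for the failure of Newton's method with line search for strictly convex minimization. *Mathematical Programming*, *158*, 23–34.

Karimireddy, S. P., Stich, S. U., & Jaggi, M. (2018). Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413.

Klee, V., & Minty, G. J. (1972). How good is the simplex algorithm? In *Inequalities III* (pp. 159–175). Academic Press.

Marschner, I. C. (2011). glm2: Fitting generalized linear models with convergence problems. *The R Journal*, *3*(2), 12–15.

Ming, H., Yang, H., & Xia, X. (2025). $L_0$-regularized high-dimensional sparse multiplicative models. *Statistical Theory and Related Fields*. doi:10.1080/24754269.2025.2460148.

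Nelder, J. A., & Wedderburn, R. W. M. (1972). Generalized linear models. *Journal of the Royal Statistical Society, Series A*, *135*, 370–384.

Sun, T., & Tran-Dinh, Q. (2019). Generalized self-concordant functions: A recipe for Newton-type methods. *Mathematical Programming*, *178*, 145–213.

## Appendix

### A.1 Proof of Lemma 3.1

**Proof:** Put $z_j=-j+w_j$ for $0\le j<J$, with $w$ in the complex polydisc $\|w\|_\infty\le1$. Let $\gamma=J^{-3}$ and $s=z_{J-1}-J+1$, so that $|s|\le2J$.

For $j\le J-2$, every term of $\Omega$ that involves $z_j$, other than $e^{z_j}$, is $O(e^{-J/4})$ times $|e^{z_j}|$. Dividing the $j$th Newton equation by $e^{z_j}$ gives

$$1+\Delta_j=O(e^{-J/4})(1+\|\Delta\|_\infty).$$

The terms that involve $z_{J-1}$ are $e^{-3J/4+z_0/2}\cosh\gamma s$ and terms of size $O(e^{-J})$. Dividing the last equation by $\gamma^2$ times the former gives

$$\gamma^{-1}\tanh(\gamma s)(1+\Delta_0/2)+\Delta_{J-1}=O(J^6e^{-J/4})(1+\|\Delta\|_\infty).$$

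This system is an exponentially small perturbation of a triangular one. Its solution is unique and analytic in $w$. Up to $O(J^{-3})$, it is $\Delta_j=-1$ for $j\le J-2$ and $\Delta_{J-1}=-s/2$.

Let $(\sigma z)_j=z_{j+1}$. In the coordinates $w$, the map $\sigma^{-1}\mathcal N$ is therefore

$$w\mapsto(w_{J-1}/2,\,w_0,\dots,w_{J-2})+O(J^{-3}).$$

By Cauchy's estimate, the derivative of the remainder is $O(J^{-3})$ on $\|w\|_\infty\le1/2$. The linear part has norm $2^{-1/J}$ with respect to $\|w\|_*=\max_j2^{-j/J}|w_j|$. Hence the map is a $(1-1/(2J))$-contraction of the real ball $\|w\|_*\le1/4$, and its fixed point is $O(J^{-2})$.

Call the corresponding point $z^0$. Since $\mathcal N$ commutes with $\sigma$, we may take $z^\tau=\sigma^\tau z^0$ and $\|w\|_\tau=\|\sigma^{-\tau}w\|_*$. ■

### A.2 Proof of Theorem 3.2

**Proof:** Take $J=p$ and write $\Omega(z^0+\beta)=\sum_{i=1}^{4p}\exp(a_i^\top\beta+b_i)$. Set $X_i=a_i$ and $y_i=e^{-b_i-R}$. The design has full rank, so (1) has a unique minimizer.

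As $R\to\infty$, $ne^{-R}L$ converges to $\Omega(z^0+\cdot)$ locally uniformly with all derivatives. By Section A.1, $\mathcal N^p=(\sigma^{-1}\mathcal N)^p$ contracts a ball around $z^0$ into its interior. The $p$th iterate of the Newton map of $L$ therefore does the same around $0$, for large $R$ and all nearby data. The orbit of its fixed point is close to the $p$ distinct points $z^\tau-z^0$. ■

### A.3 Two lemmas for Theorems 3.3 and 3.4

Fix a multiple $J$ of $3$ for which Lemma 3.1 holds. From now on $J$ is a constant, $m=4U$ is large, and

$$\Lambda=m^{2m+4},\qquad E_j=\Lambda m^{-2j}\quad(j\in[m]).$$

A quantity is *negligible* if it is eventually smaller than every fixed power of $1/\Lambda$. An example is $e^{-m^2/20}$.

**Lemma A.1:** *There exist a quadratic $Q$ on $\mathbb R^m$, vertices $v^0,\dots,v^T\in\{0,1\}^m$, and sets $S_j\ni j$ of size at most $20$ with $l\in S_j\Leftrightarrow j\in S_l$, such that the following hold. The vertex $v^{t+1}$ arises from $v^t$ by flipping one coordinate $i_t$, with $i_t\ne i_{t-1}$, and:*

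*(a) $\nabla^2Q\succeq\frac12\mathrm{diag}(E_j)$, its absolute row sums are at most $\Lambda$, and its diagonal entries satisfy $Q_{jj}\le E_j$.*

*(b) $\partial_{i_t}Q(v^{t+1})=0$, and $-4E_j/m^2\le(2v_j^t-1)\partial_jQ(v^t)\le2E_j$ for all $j$ and $t$.*

*(c) For $1\le t<T$, the restriction of $v^t$ to $S_j$ determines $\partial_jQ(v^t)$, $\partial_jQ(v^{t+1})$, whether $j=i_{t-1}$, and whether $j=i_t$.*

*(d) With $t_1=2\cdot3^{U-1}-1<T/2$, the values of $2Q$ at $v^1$, $v^{t_1}$ and $v^{t_1+1}$ are $E_2+E_5$, $E_2$ and $E_3+E_5$.*

**Proof:** Split the coordinates into consecutive cells $(x_{h,1},\dots,x_{h,4})$, $h\in[U]$. Give each coordinate an affine target:

$$\ell_{1,1}=1,\qquad\ell_{h,r}=x_{h,r-1}\ \ (r=2,3,4),\qquad\ell_{h+1,1}=x_{h,1}-x_{h,2}+x_{h,3}.$$

In single indices, put $\vartheta_j=\sum_{l>j}E_l(\partial_j\ell_l)^2\le2E_j/m^2$ and

$$Q(x)=\frac12\sum_jE_j\{x_j-\ell_j(x)\}^2+\sum_j\vartheta_jx_j(1-x_j).$$

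Let Run$(U+1)$ do nothing, and let Run$(h)$ be

> flip $x_{h,1}$; Run$(h+1)$; flip $x_{h,2}$; Run$(h+1)$; flip $x_{h,3}$; Run$(h+1)$; flip $x_{h,4}$.

It makes $2(3^{U-h+1}-1)$ flips. The path is Run$(1)$ started at $v^0=0$.

Induction gives the following invariant. When Run$(h)$ is called, all bits in cells $h,\dots,U$ have a common value $s$, and $\ell_{h,1}=1-s$. On return they all equal $1-s$. Consequently all targets stay in $\{0,1\}$. Just before $x_j$ is flipped, it differs from its target, while every later bit equals its target. This gives $i_t\ne i_{t-1}$ and (d).

For (a), rescale $x_j$ by $\sqrt{E_j}$. The Hessian becomes $(I-\Gamma)^\top(I-\Gamma)-2\,\mathrm{diag}(\vartheta_j/E_j)$ with $\|\Gamma\|\le2/m$. Also $Q_{jj}=E_j-\vartheta_j$, and the row sums are $O(E_1)$.

For (b), suppose that $x_j$ has just changed by $\pm1$. Its own square contributes $0$ to $\partial_jQ$. The later squares contribute $\pm\vartheta_j$, and the last sum contributes $\mp\vartheta_j$. At a general vertex of the path, these three contributions to $(2x_j-1)\partial_jQ$ lie in $\{0,E_j\}$, $[-\vartheta_j,\vartheta_j]$ and $\{-\vartheta_j\}$, respectively.

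For (c), call a cell *busy* if its four bits are not all equal. The busy cells form an initial segment $1,\dots,h$. The bits of a busy cell show which of them was flipped last and which comes next. There are three cases.

- If $h=U$, the previous and next flips are both in cell $U$.
- If $h<U$ and $x_{h+1,1}\ne\ell_{h+1,1}$, the previous flip was in cell $h$ and the next is $x_{h+1,1}$.
- Otherwise, the previous flip was $x_{h+1,4}$ and the next is in cell $h$.

Thus the events $j=i_{t-1}$ and $j=i_t$ can be read from the cell of $j$ and its two neighbours. The function $\partial_jQ$ depends on the same three cells. It suffices to let $S_j$ consist of the cells within distance two of the cell of $j$. ■

**Parameters.** Set

$$K=\Lambda^{16},\qquad B=K^2,\qquad M=K^{10},\qquad\kappa=K/M,$$

$$w_j=10E_j/m^2,\qquad\lambda_j=\log w_j,\qquad\alpha_j=1+(Q_{jj}-1)/w_j.$$

Then $0<\lambda_j\le m^2$ and $m^2/20\le\alpha_j\le m^2$. Let $\chi(x)=(e/4)\cosh(2x-1)$, which satisfies $2\chi'(0)+\chi''(0)=1$. With $d_j=\alpha_j/M$ and $d_j'=1-\lambda_j/M$, define $\mu_j$ by

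$$Q_{jj}(d_j'-1)+\chi'(d_j)+\chi''(d_j)(d_j'-d_j)+\mu_j(1-2d_j')+\kappa\Lambda|S_j|=0.\tag{A1}$$

It follows that

$$\chi'(0)+\mu_j=1+O(\kappa\Lambda).\tag{A2}$$

**The intended orbit.** Each flip takes three Newton steps. Write the time as $\tau=3t+\phi$, with $1\le t<T$ and *phase* $\phi\in\{0,1,2\}$. At that time use the coordinates

$$s_j=1-2v_j^t,\qquad\delta_j=s_j(x_j-v_j^t),\qquad\xi_j=M\delta_j.$$

The box $\mathcal B_\tau$ consists of the points $u=(z,x)\in\mathbb R^{J+m}$ with $\|z-z^\tau\|_\tau\le K^{-4}$ and $|\xi_j|\le\Lambda^{-11}$ for all $j$, with one exception in each phase:

| Phase | Exceptional $j$ | Condition on $\xi_j$ | Action in the next step |
|---|---|---|---|
| 0 | $i_{t-1}$ | $\lvert\xi_j-\lambda_j\rvert\le\Lambda^{-7}$ | $i_{t-1}$ *settles* |
| 1 | $i_{t-1}$ | $\lvert\xi_j\rvert\le\Lambda^{-6}$ | $i_t$ is *released* |
| 2 | $i_t$ | $\lvert\xi_j-\alpha_j\rvert\le\Lambda^{-10}$ | $i_t$ *flies* |

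Every coordinate not named in the last column is *held*. Let $v'=v^t$ in phases 0 and 1, and $v'=v^{t+1}$ in phase 2. Put $\pi_j=-s_j\partial_jQ(v')-1$ and

$$\Phi_j=\begin{cases}\pi_j+w_j,&j\text{ is held},\\ \lambda_j,&j\text{ settles},\\ 0,&j\text{ is released or flies}.\end{cases}$$

By Lemma A.1(b), $0\le\Phi_j\le\Lambda$. By Lemma A.1(c), $\Phi_j$ is a function $\Phi_j(\phi,\omega)$ of the phase and of the restriction $\omega$ of $v^t$ to $S_j$.

**The objective.** For $0\le h<J$, let $g_h(z)=(z_{-h}-z_0^0)/(z_0^0-z_1^0)$. By Lemma 3.1,

$$g_h(z^h)=0,\qquad g_h(z^{h+1})=-1,\qquad g_h(z^\tau)\le-1\ \text{ for }\tau\not\equiv h\pmod J.$$

For a pattern $\omega$ on $S_j$, put $\delta_l^\omega=(1-2\omega_l)(x_l-\omega_l)$ and

$$r_{h,j,\omega}=Bg_h(z)-\Lambda\sum_{l\in S_j}\delta_l^\omega-\kappa^{-1}\Phi_j(h\bmod3,\omega)\,\delta_j^\omega.$$

Define

$$F(z,x)=\frac{\Omega(z)}K+V(x)+\sum_j\frac{w_j}M\big\{e^{-Mx_j}+e^{-M(1-x_j)}\big\}+\frac\kappa B\sum_{h,j,\omega}e^{r_{h,j,\omega}},$$

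where $V(x)=Q(x)+\sum_j\{\mu_jx_j(1-x_j)+\chi(x_j)\}$. Here $\omega$ runs over the patterns that occur for $1\le t<T$, so the last sum has $O(m)$ terms. Since $E_j\ge m^4$ and $\mu_j=O(1)$, the quadratic part of $V$ has Hessian at least $I$. Hence $F$ is convex.

**Lemma A.2:** *On $\mathcal B_\tau$ we have $F=Q(v^t)+m\chi(0)+O(1/K)$ and $\|(\nabla^2F)^{-1}\|=O(K)$.*

*Let $u\in\mathcal B_\tau$ with $\tau\le3T-2$. Let $D$ be within $M^{-2}$ of the Newton step of $F$ at $u$, and let $|\eta-1|\le\Lambda^{-8}/M$. Then $u+\eta D\in\mathcal B_{\tau+1}$. In phases 0 and 1, both $\nabla F(u)^\top D$ and $\nabla F(u+\eta D)^\top D$ are $O(1/K)$. In phase 2, with $i=i_t$,*

$$\nabla F(u)^\top D=-Q_{ii}+O(1),\qquad\nabla F(u+\eta D)^\top D=M(\eta-1)+O(\Lambda^{-9}).\tag{A3}$$

**Proof:** *Step 1: the terms that matter.* On $\mathcal B_\tau$, every $\delta_l^\omega$ is at least $-1/M$. Hence $r_{h,j,\omega}\le-\Lambda/3$ unless $h\equiv\tau\pmod J$ and $\omega$ agrees with $v^t$. Those terms are negligible, together with their derivatives. So are the wall opposite each $v_j^t$ and both walls of a flying coordinate.

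One exponent remains for each $j$. Call it $r_j$. Its value is $-\Phi_j\xi_j/K+O(K^{-2})$, and the formula for $F$ follows.

Dropping positive semidefinite terms shows that $\nabla^2F$ dominates a diagonal matrix. Its entries are of order $1/K$ for $z$, equal to $1$ for a flying coordinate, and equal to $M/2$ for the other coordinates. This bounds the inverse Hessian.

*Step 2: the Newton equations.* For a bounded step $D$, mark the coordinates of $u+D$ by $+$. Put

$$\mathcal R=\nabla F(u)+\nabla^2F(u)D,\qquad c_j=-e^{r_j}(1+\nabla r_j^\top D)/B.$$

Up to negligible terms, $s_j$ times the $x_j$-component of $\mathcal R$ is

$$\begin{aligned}\mathcal R_j={}&s_j\partial_jQ(x^+)+\chi'(\delta_j)+\chi''(\delta_j)(\delta_j^+-\delta_j)+\mu_j(1-2\delta_j^+)\\&-w_je^{-\xi_j}(1+\xi_j-\xi_j^+)+c_j\Phi_j+\kappa\Lambda\sum_{l\in S_j}c_l.\end{aligned}\tag{A4}$$

For a non-flying coordinate, define $f_j(\xi)=\xi+1-e^\xi(\Phi_j-\pi_j)/w_j$. Lemma A.1(b) gives three cases.

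- If $j$ is held, then $f_j(\xi)=\xi+1-e^\xi=O(\xi^2)$.
- If $j$ settles, then $\pi_j=-1$, $f_j(\lambda_j)=0$, and $f_j'=O(m^2)$ near $\lambda_j$.
- If $j$ is released, then $\pi_j=Q_{jj}-1$, $f_j(0)=\alpha_j$, and $f_j'=O(m^2)$ near $0$.

Call a bounded step *regular* if $z^+=\mathcal N(z)+O(K^{-5})$ and $\xi_j^+=f_j(\xi_j)+O(\Lambda^{-12})$ for all non-flying $j$. For such a step, $\nabla r_j^\top D=-B+O(\Lambda)$; this uses $\Phi_j=0$ when $j$ flies. Therefore

$$c_j=1+O(\Phi_j|\xi_j|/K+\Lambda/K^2).\tag{A5}$$

In phase 2, all $j\ne i$ are held with $|\xi_j|\le\Lambda^{-11}$. A regular step then has $c_j=1+O(\Lambda^{-10}/K)$ for all $j$, and

$$s_i\partial_iQ(x^+)=Q_{ii}(\delta_i^+-1)+O(\Lambda^{-10}/M).$$

Subtracting (A1) from (A4), and using $\kappa/K=1/M$, we obtain

$$\mathcal R_i=\{Q_{ii}+\chi''(d_i)-2\mu_i\}(\delta_i^+-d_i')+O(\Lambda^{-9}/M).\tag{A6}$$

*Step 3: the Newton step is regular.* Let $\bar D$ be the step with $z^+=\mathcal N(z)$, with $\xi_j^+=f_j(\xi_j)$ for non-flying $j$, and with $\delta_i^+=d_i'$ in phase 2. Consider its residual.

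- The $z$-component is $O(m\kappa B)$.
- For non-flying $j$, the first line of (A4) is $-\pi_j+O(\kappa\Lambda)$ by (A2), and the wall term equals $\pi_j-\Phi_j$. By (A5), $\mathcal R_j=O(\Lambda^3/K)$.
- For a flying coordinate, $\mathcal R_i=O(1/M)$ by (A6).

Let $H=\nabla^2F(u)$ and let $\Delta$ be the Newton step. The diagonal bound of Step 1 gives

$$(\Delta-\bar D)^\top H(\Delta-\bar D)=\mathcal R^\top H^{-1}\mathcal R=O\Big(Km^2\kappa^2B^2+\frac{m\Lambda^6}{K^2M}+\frac1{M^2}\Big)=O\Big(\frac{\Lambda^8}{K^2M}\Big).$$

By the same bound, $\Delta-\bar D$ is $O(K^{-5})$ in $z$ and in a flying coordinate. In every other $\xi_j$ it is $O(\Lambda^4/K)=O(\Lambda^{-12})$. Thus $\Delta$ is regular. Its residual vanishes, so in phase 2 equation (A6) gives

$$\delta_i^+=d_i'+O(\Lambda^{-9}/M).\tag{A7}$$

*Step 4: the next box.* At $u+\eta D$, the distance from $z^{\tau+1}$ is at most $(1-1/(2J))K^{-4}+O(K^{-5})\le K^{-4}$. The deviation of $\xi_j$ from its intended value is

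- $O(\Lambda^{-12})$ for a held coordinate;
- $O(m^2\Lambda^{-7})$ for a settling coordinate;
- $O(m^2\Lambda^{-11})$ for a released coordinate.

Here we use $i_{t-1}\ne i_t$, so that the exceptional coordinate of phase 1 is held. By (A7), a flying coordinate, measured from its new wall, arrives at

$$\xi_i'=\lambda_i-M(\eta-1)+O(\Lambda^{-9}).\tag{A8}$$

All these deviations are within the tolerances of $\mathcal B_{\tau+1}$.

*Step 5: the slopes.* On every box, $\nabla_zF=O(1/K)$ and $\partial_jF=O(\Lambda)$. Non-flying coordinates move by $O(m^2/M)$. Hence everything except a flying coordinate contributes $O(1/K)$ to both slopes.

A flying coordinate moves by $s_i\{1+O(m^2/M)\}$. At departure, $s_i\partial_iF=-Q_{ii}+O(1)$. At arrival, Lemma A.1(b) and (A2) give $s_i\partial_iF=w_ie^{-\xi_i'}-1+O(1/K)$. Substituting (A8) proves (A3). ■

### A.4 Proof of Theorem 3.3

**Proof:** *Step 1: three staggered copies.* Let $F^\oplus$ be the sum of three copies of $F$ in separate variables, with boxes $\mathcal B_\tau\times\mathcal B_{\tau+1}\times\mathcal B_{\tau+2}$. From now on $u$ denotes the combined variable. Translate it so that the first box, $\tau=3$, is centred at $0$. The Newton step splits over the copies, and exactly one copy is in phase 2 at each time.

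Call a convex function an *$\epsilon$-approximation* if, on the boxes, its gradient, its Hessian, and its value up to one additive constant are within $\epsilon$ of those of $F^\oplus$. The Newton step of an $M^{-3}$-approximation is within $O(KM^{-3})\le M^{-2}$ of that of $F^\oplus$. A flip of $i$ lowers $Q$ by $Q_{ii}/2$, so Lemma A.2 gives

$$\varphi(0)-\varphi(1)=\tfrac12Q_{ii}+o(1),\qquad\varphi'(0)=-Q_{ii}+O(1),\qquad\varphi'(\eta)=M(\eta-1)+O(\Lambda^{-9})\tag{A9}$$

for $|\eta-1|\le\Lambda^{-8}/M$.

Since $Q_{ii}\ge m^4/2$, rule (C1) takes $\eta=1$. The derivative $\varphi'$ changes sign on the stated interval, so by convexity rule (C2) also takes a step in it. The iterates therefore visit the boxes in order. At every step, one coordinate moves by $1-o(1)$.

By Lemma A.1(d), the objective falls by at most $2E_5$ during the first $3^U$ steps. It later falls by more than $E_2=m^{2m}$. As $E_5/E_2=m^{-6}$, this gives (5) for $k\le3^U$, with excess loss at least $m^{2m}$.

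*Step 2: a sum of exponentials.* The quadratic part of $V$ is a constant plus $\frac12\sum_{l=1}^mq_l^2$, where the $q_l$ are affine with coefficients of size $\Lambda^{O(1)}$. Replace each $q_l^2/2$ by $\epsilon^{-2}\cosh(\epsilon q_l)$, with $1/\epsilon$ a large fixed power of $\Lambda$. This yields an $M^{-4}$-approximation

$$\tilde F(u)=\sum_{i=1}^{n_0}\exp(a_i^\top u+b_i),\qquad n_0=O(m).$$

Its coefficients, and its terms on the boxes, have size at most $\Lambda^{O(1)}$. The $a_i$ include positive and negative integer multiples of every coordinate vector, coming from $\Omega$ and $\chi$.

*Step 3: the LPRE loss.* Take $X_i=a_i$ and $\log y_i=-b_i-R$, where $R\ge\Lambda$ is a power of $\Lambda$ that bounds all $|a_i^\top u+b_i|$ on the boxes. Then $ne^{-R}L-\tilde F$ is negligible there, together with its derivatives. Step 1 applies.

*Step 4: the Poisson and logistic losses after the first iteration.* We carry the $b_i$ by one more coefficient $\theta$, and write $L(u,\theta)=G(u,\theta)+A(\theta)$. The term $G$ comes from observations with response $0$, and $A$ comes from one further observation.

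- For (2), $G$ uses the covariates $(a_i,b_i)$ and one extra vector $(a_0,-b_0)$. The term $A$ uses the covariate $(0,\gamma)$ and the count $Y$, where $\gamma=\log Y$.
- For (3), $G$ uses the covariates $(a_i,\tilde b_i)$ and $(a_0,-b_0)$, each with $N$ trials. Here $\tilde b_i=b_i-\log N$, and $N$ is a large power of $\Lambda$. The term $A$ uses the covariate $(0,\log\frac{Y+1}{Y-1})$ and $Y^4+Y^3$ successes in $2Y^4$ trials.

In Step 5 we shall have $b_0\ge\Lambda$ and $\|a_0\|\le1$, so the extra observation is negligible near $\theta=1$. Also $N\rho(r-\log N)=e^r+O(e^{2r}/N)$, and likewise for its derivatives. Hence $G(\cdot,1)$ is a $2M^{-4}$-approximation in both cases.

Let $P\ge M$ be a power of $\Lambda$ that bounds the derivatives of $G$ up to order three, for $u$ in the boxes and $|\theta-1|\le1/P$. It can be chosen independently of $Y$. Take $Y$ to be a power of $\Lambda$ so large that $W=A''(1)\ge P^{40}$. In both cases $A'(1)=0$. On $|\theta-1|\le W^{-2/3}$ we have $A''\asymp W$ and $|A'''|\le PW$.

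Suppose that $u$ is in a box and $|\theta-1|\le W^{-2/3}$. Eliminating $\Delta_u$ from the Newton equations gives

$$A'(\theta)+A''(\theta)\Delta_\theta=O(P^3)(1+|\Delta_\theta|).$$

Hence $\theta+\Delta_\theta-1=O(P^3/W)$, and $\Delta_u$ is within $M^{-2}$ of the Newton step of $F^\oplus$. For $\eta$ in the interval of Step 1, the bound on $|\theta-1|$ is preserved. The movement of $\theta$ changes the quantities in (A9) by $O(W^{-1/3})$. Thus the conclusions of Step 1 hold once an iterate enters this region.

*Step 5: the first iteration.* For (2), choose $b_0>1$ and $a_0$ by

$$b_0(b_0-1)=\gamma(Y-1-\gamma)-\sum_{i\ge1}b_i(1+b_i),\qquad a_0=\frac{\sum_{i\ge1}(1+b_i)a_i}{b_0-1}.$$

These equations say exactly that the Newton step at the origin is $(0,1)$. We have $b_0\sim\sqrt{Y\gamma}$, so $b_0\ge\Lambda$ and $\|a_0\|\le1$ when $Y$ is a large enough power of $\Lambda$. Both $\varphi_0(0)-\varphi_0(1)$ and $-\varphi_0'(0)$ equal $(1+o(1))Y\gamma$.

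For (3), put $a_0=\sum_{i\ge1}(2+\tilde b_i)a_i/(b_0-2)$, where $b_0$ is a power of $\Lambda$ that makes $\|a_0\|\le1$. The step $(0,1)$ then solves the $u$-equations at the origin. Before choosing $Y$, enlarge $P$ so that it also bounds $G$ and its first two derivatives at the origin. On $[0,2]$ we have $A''=W+O(1)$. Elimination as above shows that the Newton step is $(0,1)+O(P^5/W)$. Hence $\varphi_0(0)-\varphi_0(1)\sim W/2$ and $-\varphi_0'(0)\sim W$.

In both cases $\varphi_0'(1)=O(P^5)$, while $\pm\varphi_0'(1\pm W^{-3/4})$ is positive and of order $W^{1/4}$. Under (C1) or (C2), therefore, $\beta^{(1)}$ lies in the region of Step 4, with $u$ in the first box.

*Step 6: rounding and dimension.* At all points used above, the Hessians have inverses of norm $\Lambda^{O(1)}$. The values, gradients and Hessians are locally $\Lambda^{O(1)}$-Lipschitz in the covariates and log-responses, after dividing (1) by $e^R$. Every tolerance has a margin of at least $\Lambda^{-O(1)}$. We may thus round the data to $O(\log\Lambda)=O(m\log m)$ binary digits, leaving integers unchanged.

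The coordinate vectors among the $a_i$, together with $A$ when it is present, make $L$ strictly convex and coercive.

The dimension is $12U+3J$ or $12U+3J+1$. To reach a given $p$, add at most eleven coefficients, each with a separate observation whose loss is minimized at zero. These coefficients never move. Finally, $3^U\ge2^{p/8}$ and $m^{2m}\ge2^p$ for large $p$. ■

### A.5 Proof of Theorem 3.4

**Proof:** Let $N$ be a large power of $\Lambda$, and put $\tilde b_i=b_i-\log N$. Take responses $0$ at the covariates $(a_i,\tilde b_i)$, $(a_0,-b_0)$ and $(0,-2b_0)$. Take responses $1,1,0$ at the covariate $(0,\log2)$. Then $NL=G+A$, where

$$A(\theta)=N\{3\rho(\theta\log2)-2\theta\log2\},\qquad A'(1)=0,\qquad W=A''(1)\asymp N.$$

Let $b_0$ be a much larger power of $\Lambda$. The one-dimensional Newton step for $\theta\mapsto L(0,\theta)$ at zero is $\Delta_\theta=(1+o(1))\,6/(5b_0)$, and it does not depend on $a_0$. Set

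$$a_0=-\frac{\sum_{i\ge1}(2+\tilde b_i\Delta_\theta)a_i}{2-b_0\Delta_\theta}.$$

Then the full Newton step at the origin is $(0,\Delta_\theta)$. The denominator tends to $4/5$, so $\|a_0\|\le b_0/\Lambda$. Both extra observations are therefore negligible near $\theta=1$.

Near $\theta=1$, the derivatives of $G$ grow with $N$ only through powers of $\log N\le\Lambda$. We may therefore fix $P$ first and then choose $N$ so that $W\ge P^{40}$. Exact line search from the origin stops at $u=0$ with $|\theta-1|\le W^{-3/4}$.

Steps 4 and 6 of Section A.4 now apply to $NL$. Each padding coefficient is given two observations with opposite responses. The excess loss is at least $m^{2m}/N\ge2^{-Cp\log p}$. ■
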